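# Minimax circular deconvolution of independent signals under moving average, Gaussian ARMA and random walk errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the density $g$ of independent circular variables $X_i$ from $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, when the errors are serially dependent with a known joint law. The errors are Gaussian ARMA, or form a finite moving average or a random walk whose innovations have a rapidly decreasing, non-vanishing characteristic function. In an equicontinuous family of densities bounded away from zero, we prove that distinguishing two densities takes $\Delta^{-2+o(1)}$ observations, where $\Delta$ is the largest gap between joint trigonometric moments of the observations. The minimax risk over *every* subset of such a family is then a deterministic squared radius, up to replacing $n$ by $n^{1+o(1)}$. On smoothness classes with a lower bound on the Fourier coefficients, we obtain the minimax rates and several exact constants, all attained adaptively. These rates can be faster than under independent errors with the same marginal law, sometimes by a power of $n$. For the random walk, the steps must have a positive density, and $g$ is centred at its mean direction, with mean resultant length bounded below.

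## 1. Introduction

We observe

$$Z_i=X_i+\varepsilon_i \pmod{2\pi},\qquad i=1,\dots,n, \tag{1}$$

where the $X_i$ are independent with unknown density $g$, and $(\varepsilon_i)$ is a stationary sequence independent of $(X_i)$. Dependent errors arise naturally with angles. An instrument may drift. The turning angles of a trajectory are differences of successive headings, so independent errors $\xi_i$ on the headings become errors $\xi_{i+1}-\xi_i$ on the angles. We ask how well $g$ can be estimated under a given error process.

We first recall the independent case. On the line, Carroll and Hall (1988) and Fan (1991) showed that super smooth errors force logarithmic rates when $g$ has finite smoothness. Butucea and Tsybakov (2008) found exact constants for super smooth densities when the bias dominates. On the circle, Efromovich (1997) obtained the sharp minimax risk, and Johannes and Schwarz (2013) gave adaptive results for an unknown error density.

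For dependent data, Masry (1991), Kulik (2008) and Comte, Dedecker and Taupin (2008) give conditions under which the usual estimators keep the rates of the independent case. Our starting point is Comte and Taupin (2003), who prove an adaptive result of this kind on the circle, with $\beta$-mixing signal and errors. Recently, Han and Zhang (2026) studied empirical Bayes methods in a correlated Gaussian sequence model, and Scricciolo (2026) considered errors correlated across the coordinates of independent vectors.

In the deconvolution results for dependent sequences just cited, the estimator of $g$ uses only the marginal law of the errors. The lower bounds that match these results are those of the independent case, so they do not settle the question for a given dependent error process. That question is nonlinear, because the joint moments of neighbouring observations involve products of Fourier coefficients of $g$. There are also exponentially many such moments, and they might together carry much more information than any one of them.

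Our main result is that they do not. For the three families of errors below, and for densities in a regular family, the best single joint moment separates two densities as well as the likelihood ratio does, up to a factor $n^{o(1)}$ in the sample size. Minimax estimation over an arbitrary subclass thus reduces to a deterministic problem. We solve it for classes with two-sided bounds on the Fourier coefficients. For turning angles with Gaussian heading errors, the rate $(\ln n)^{-\alpha}$ becomes $(\ln\ln n/\ln^2 n)^{\alpha}$. For random walk errors, each $Z_i$ is uniform, and yet the shape of $g$ can be estimated at the usual rate.

Several ingredients have precedents. The link between minimax risk and optimal recovery is due to Donoho and Liu (1991) and Donoho (1994). Bandeira, Niles-Weed and Rigollet (2020) compare divergences with moments in multi-reference alignment, where the observations are independent. Recovering a factor from ratios of joint characteristic functions goes back to Kotlarski (1967) and Li and Vuong (1998). Our mixture decomposition is in the spirit of Nummelin (1978), and the Gaussian computations use the interpolation formula of Kolmogorov (1941).

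Section 2 describes the model and the estimator. Section 3 contains the results, and Section 4 the proofs.

## 2. Description of the problem

### 2.1. About circular data and joint moments

Densities and integrals on $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to the uniform *probability* measure. We write $g^*(j)=\int e^{ijx}g(x)$, so that $\|g\|^2=\sum_j|g^*(j)|^2$.

A *word* is a finitely supported sequence $t=(t_k)_{k\in\mathbb Z}$ of integers, called its letters. Its *length* is the size of the smallest interval containing its support. Put

$$g^*(t)=\prod_k g^*(t_k),\qquad \Psi(t)=\mathbb E\, e^{i\sum_k t_k\varepsilon_k},\qquad \Phi_g(t)=\mathbb E_g\, e^{i\sum_k t_kZ_k}=g^*(t)\Psi(t).$$

The *moment distance* between two densities is

$$\Delta(g,g')=\sup_t|\Phi_g(t)-\Phi_{g'}(t)|. \tag{2}$$

Let $P_g^n$ be the law of $(Z_1,\dots,Z_n)$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ dominates the total variation distance and decreases under Markov kernels, and that $H^2$ is subadditive over products.

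### 2.2. Model and assumptions

By *innovations* we mean i.i.d. real variables $\xi_i$ whose characteristic function $\varphi$ has no real zero and is $O(|u|^{-k})$ for every $k$. Gaussian, stable and logistic variables are examples.

**A1** The $X_i$ are i.i.d. with density $g$, and are independent of $(\varepsilon_i)$.

**A2** The law of the sequence $(\varepsilon_i)$ is known.

**A3** One of the following holds.

(a) *Moving average.* We have $\varepsilon_i=\sum_{k=0}^M\psi_k\xi_{i+k}$, with real $\psi_k$ and $\psi_0\psi_M\ne0$. Then $\Psi(t)=\prod_l\varphi((\psi*t)_l)$. We write $\psi(z)=\sum\psi_kz^k$.

(b) *Gaussian sequence.* The sequence $(\varepsilon_i)$ is centred, stationary and Gaussian, with spectral density $f=|P(e^{i\omega})|^2f_0$. Here $P\neq0$ is a real polynomial and $f_0$ is continuous and positive. Then $\Psi(t)=\exp(-\frac12\int|\hat t|^2f)$, where $\hat t(\omega)=\sum t_ke^{ik\omega}$. This covers all stationary Gaussian ARMA sequences, invertible or not.

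(c) *Random walk.* We have $\varepsilon_{i+1}=\varepsilon_i+\xi_i$ on $\mathbb T$, where $\varepsilon_0$ is uniform and independent of the innovations, and $\xi_0$ modulo $2\pi$ has a positive density. Then $\Psi(t)=0$ unless $\sum t_k=0$. In that case $\Psi(t)=\prod_l\varphi(S_l)$, with $S_l=\sum_{k>l}t_k$.

Under A3(c), rotating $g$ does not change $P_g^n$. In this case **all signal densities are normalised so that $g^*(1)$ is real and nonnegative**.

A family $\mathcal R$ of densities is *regular* if it is equicontinuous and, for some $c_0>0$, all its members satisfy $g\ge c_0$. Under A3(c) we also require $g^*(1)\ge c_0$.

The next assumption is used only to compute explicit rates.

**A4** For some $B,\delta>0$, $\ \ell(u):=-\ln|\varphi(u)|\sim B|u|^\delta$ as $|u|\to\infty$.

### 2.3. The confidence set and the estimator

Let $L_n=\lceil\ln^2n\rceil$ and $e_n=n^{-1/2}\ln^3n$. Let $T_n$ be the set of words supported in $\{1,\dots,L_n\}$ such that $|\Psi(t)|\ge1/n$. We shall see that it is finite. For $t\in T_n$, put

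$$\hat\Phi(t)=\frac1{n-L_n+1}\sum_{l=0}^{n-L_n}\exp\Big(i\sum_kt_kZ_{l+k}\Big).$$

We round its real and imaginary parts to multiples of $1/n$, so that no question of measurability arises. Define

$$\mathcal C_n=\Big\{g'\text{ density}:\ \sup_{j\ne0}|g'^*(j)|\le1-(\ln n)^{-1/2},\ \ \max_{t\in T_n}|\Phi_{g'}(t)-\hat\Phi(t)|\le e_n\Big\}.$$

For $|j|\le n$, let $\tilde g^*(j)$ be the point nearest to $0$ in the closed convex hull of $\{g'^*(j):g'\in\mathcal C_n\}$. Put $\tilde g^*(j)=0$ if $|j|>n$ or if $\mathcal C_n$ is empty. The resulting estimator $\tilde g$ uses no information on the smoothness of $g$.

### 2.4. The aim of the study

For a class $\mathcal F$, we want to determine

$$R_n(\mathcal F)=\inf_{\hat g}\sup_{g\in\mathcal F}\mathbb E_g\|\hat g-g\|^2 .$$

We compare it with a deterministic quantity. Let $\operatorname{rad}(E)=\inf_{u\in L^2}\sup_{g\in E}\|u-g\|$, and

$$r_{\mathcal F}(x)=\sup\{\operatorname{rad}(E):\ E\subset\mathcal F,\ \ \Delta(g,g')\le x\text{ for all }g,g'\in E\}.$$

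For explicit results, fix $\alpha>0$, $\rho\ge0$, $s>1$ and $A,b>0$. Put $b_j=b|j|^{-\alpha-s}e^{-\rho j^2}$ and

$$\mathcal G=\Big\{g\text{ density}:\ \sum_{j\ne0}|j|^{2\alpha}e^{2\rho j^2}|g^*(j)|^2\le A,\quad |g^*(j)|\ge b_j\text{ for all }j\ne0\Big\}. \tag{3}$$

We take $b$ so small that $b\sum_{j\neq0}|j|^{-s}\le1/2$ and

$$A':=A-b^2\sum_{j\ne0}|j|^{-2s}>0 .$$

The lower bound in (3) is the kind of condition usually imposed on the error density. Under independent errors it leaves the classical rates unchanged, as the case $M=0$ of Corollary 3.1 shows. Table 1 compares those rates with the ones proved below.

| Errors | Class | Independent errors with the same marginal | Minimax rate |
|---|---|---|---|
| Moving average, no unit root | $\rho=0$ | $(\ln n)^{-2\alpha/\delta}$ | $(\ln n)^{-2\alpha/\delta}$ |
| Moving average with a unit root | $\rho=0$ | $(\ln n)^{-2\alpha/\delta}$ | $(\ln n)^{-2\alpha/\delta}\left(\frac{\ln\ln n}{\ln n}\right)^{2\alpha\theta/\delta}$ |
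| Random walk | $\rho=0$ | not identifiable | $(\ln n)^{-2\alpha/\delta}$ |
| Gaussian | $\rho>0$ | $n^{-2\rho/(2\rho+\int f)+o(1)}$ | $n^{-\int 2\rho/(2\rho+f)+o(1)}$ |

Table 1. Rates over $\mathcal G$. The first three rows assume A4, and $\theta$ is defined in Corollary 3.1.

## 3. The results

For $g\ne g'$, let $N(g,g')$ be the least $n$ for which the total variation distance between $P^n_g$ and $P^n_{g'}$ is at least $1/2$.

**Theorem 3.1.** *Assume A1–A3. Let $\mathcal R$ be regular and $0<\eta<1$. There is a constant $C$, depending only on $\eta$, $\mathcal R$ and the law of the errors, such that for all $g\neq g'$ in $\mathcal R$ and all $n\geq1$,*

$$H^2(P_g^n,P_{g'}^n)\le C\,n\,\Delta(g,g')^{2-\eta}, \tag{4}$$

*and*

$$C^{-1}\Delta(g,g')^{-2+\eta}\le N(g,g')\le C\,\Delta(g,g')^{-2-\eta}. \tag{5}$$

**Theorem 3.2.** *Under the same assumptions, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and every nonempty $\mathcal F\subset\mathcal R$,*

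$$(1-Cn^{-\eta/2})\ r_{\mathcal F}^2(n^{-1/2-\eta})\ \le\ R_n(\mathcal F)\ \le\ r^2_{\mathcal F}(n^{-1/2+\eta})+n^{-2}. \tag{6}$$

**Remark 3.1.** The class $\mathcal F$ need not be convex, and it may depend on $n$. Both leading constants in (6) tend to one. Hence (6) gives an asymptotic equivalent of the risk when $r_{\mathcal F}(x)$ is a regularly varying function of $\ln(1/x)$. It gives the exact exponent when $r_{\mathcal F}(x)=x^{a+o(1)}$ with $0<a\le1$.

**Remark 3.2.** Under A3(b) with $f>0$, inequality (4) holds for all pairs of probability measures on $\mathbb T$. Indeed, move a Gaussian white noise of variance $\frac12\min f$ from the errors into the signal. The smoothed laws form a regular family, and neither $P^n_g$ nor $\Delta$ changes.

We turn to adaptation. Put

$$\omega_j(g,x)=\sup\{|g'^*(j)-g^*(j)|:\ g'\text{ density},\ \Delta(g,g')\le x\}.$$

**Theorem 3.3.** *Assume A1–A3, and let $\eta,A>0$. For $n$ large enough, uniformly over the densities with $\|g\|^2\le1+A$,*

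$$\mathbb E_g\|\tilde g-g\|^2\le\sum_{|j|\le n}\min\big\{|g^*(j)|,\ \omega_j(g,n^{-1/2+\eta})\big\}^2+\sum_{|j|>n}|g^*(j)|^2+n^{-2}. \tag{7}$$

Let $\tilde R_n=\sup_{g\in\mathcal G}\mathbb E_g\|\tilde g-g\|^2$. Put $\delta'=\delta/(\delta-1)$ if $\delta>1$, and $\delta'=\infty$ if $\delta\le1$.

**Corollary 3.1.** *Assume A1 and A2, and let $\mathcal G$ be the class (3).*

*1) Let $\rho=0$. Then $R_n(\mathcal G)\sim\tilde R_n\sim A'D_n^{-2\alpha}$ in each of the following cases.*

*(i) A3(a) and A4 hold, and $\psi$ has no zero on the unit circle. With $(\chi_k)$ the Laurent coefficients of $1/\psi$ on that circle,*
$$D_n=\|\chi\|_{\delta'}\Big(\frac{\ln n}{2B}\Big)^{1/\delta}.$$

*(ii) A3(b) holds with $f>0$, and $D_n=\big(\ln n\int f^{-1}\big)^{1/2}$.*

*(iii) A3(c) and A4 hold, and $D_n=2^{1/\delta'}\big(\ln n/(2B)\big)^{1/\delta}$.*

*(iv) The errors are $\varepsilon_i=\xi_{i+1}-\xi_i$, the innovations satisfy A4 with $\delta>1$, and*
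$$D_n=\frac{\ln n}{4\delta B^{1/\delta}}\Big(\frac{\delta-1}{(\alpha+s)\ln\ln n}\Big)^{1-1/\delta}.$$

*2) Let $\rho=0$, and assume A3(a) and A4. Suppose that $\psi$ has zeros on the unit circle, of largest multiplicity $m$. Put $\theta=m\delta-\min(1,\delta)$. Then*
$$R_n(\mathcal G)\asymp\tilde R_n\asymp D_n^{-2\alpha},\qquad D_n=(\ln n)^{1/\delta}\Big(\frac{\ln n}{\ln\ln n}\Big)^{\theta/\delta}.$$

*3) Let $\rho>0$ and assume A3(b). Then $R_n(\mathcal G)$ and $\tilde R_n$ are both $n^{-\tau+o(1)}$, where*
$$\tau=\int\frac{2\rho}{2\rho+f}.$$

**Remark 3.3.** For independent Gaussian errors of variance $\sigma^2$, the exponent in part 3 is $2\rho/(2\rho+\sigma^2)$. This is also the exponent that Comte and Taupin (2003) obtain under mixing. By Jensen's inequality, $\tau$ is strictly larger as soon as the errors are correlated. For instance, take $\sigma^2=2\rho=1$ and AR(1) errors with correlation $0.8$. The exponent then rises from $0.5$ to $0.7$.

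**Remark 3.4.** For turning angles with Gaussian heading errors of variance $\sigma^2$, case (iv) reads

$$R_n(\mathcal G)\sim A'\Big(\frac{32\sigma^2(\alpha+s)\ln\ln n}{\ln^2n}\Big)^\alpha .$$

Case (iii) is specific to the circle, where a random walk can be stationary and geometrically $\beta$-mixing. All nonconstant Fourier coefficients of the error density vanish there. Yet for $\delta>1$, the risk for the centred density is smaller than the risk in the model $Z_i=X_i+\xi_i$.

**Remark 3.5.** The proofs use the independence of the $X_i$ and the knowledge of $\Psi$. They do not cover ordinary smooth innovations or general non-Gaussian autoregressions. Because of the factors $n^{\pm\eta}$, they do not identify logarithmic terms in polynomial rates. We make no claim about the cost of computing $\tilde g$.

## 4. Proofs

Constants $C,c>0$ may depend on $\eta$, on the law of the errors and on the class considered. We may assume that $\eta$ is small.

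### 4.1. Proof of Theorem 3.1: inequality (4) for moving averages

We write both densities as mixtures with a common band-limited component and a rare second component. The sample then splits into short independent clusters, and on each of them we apply Parseval's identity.

First note that, for $\lambda>0$ and any interval $I$ of $L$ integers,

$$\sum_{t\in\mathbb Z^I}|\Psi(t)|^{\lambda}\le C_\lambda^L,\qquad C_\lambda=\sup_{w\in\mathbb R}\sum_{j\in\mathbb Z}|\varphi(\psi_0j+w)|^\lambda<\infty. \tag{8}$$

To see this, keep only the factors $\varphi((\psi*t)_l)$ with $l\in I$, and sum over the letters from right to left.

**Step 1: making the low frequencies agree.** Let $0<p\le c_0/4$, to be fixed in Step 5. Let $V_K$ be the de la Vallée Poussin operator. Its norm on $L^\infty$ is at most $3$. Its Fourier multipliers $\kappa_j\in[0,1]$ equal $1$ for $|j|\le K$ and $0$ for $|j|\ge2K$. Since $\mathcal R$ is relatively compact for the uniform norm, we can choose $K\ge1$ such that every $g\in\mathcal R$ satisfies

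$$\|g-V_Kg\|_\infty\le p/4,\qquad |g^*(j)|\le p^{1/\eta}\quad\text{for }|j|>K. \tag{9}$$

Let $x=\Delta(g,g')$. Since $H^2\le2$, it suffices to treat $x$ smaller than a constant of our choice. Words with a single nonzero letter give

$$|g^*(j)-g'^*(j)|\le Cx\qquad\text{for }|j|\le2K. \tag{10}$$

Let $g''$ have the Fourier coefficients of $g$ for $|j|\le2K$, and those of $g'$ elsewhere. Then $\|g''-g'\|_\infty\le Cx$. So $g''$ is a density for small $x$, and

$$H^2(P^n_{g'},P^n_{g''})\le nH^2(g',g'')\le Cnx^2. \tag{11}$$

Put $d(t)=|g^*(t)-g''^*(t)|$. Replacing the factors of $g'^*(t)$ one at a time, we get

$$d(t)|\Psi(t)|\le CLx\qquad\text{for every word of length at most }L. \tag{12}$$

**Step 2: a mixture.** Note that $V_Kg''=V_Kg$. Define

$$q_0=\frac{V_Kg-p}{1-p},\qquad q_1=1+\frac{g-V_Kg}{p},\qquad q_1''=1+\frac{g''-V_Kg''}{p}.$$

By (9), for small $x$ these are densities bounded below by $c_0/2$. Moreover

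$$g=(1-p)q_0+pq_1,\qquad g''=(1-p)q_0+pq_1''.$$

Mark each $i\in\mathbb Z$ independently with probability $p$. Draw $X_i$ from $q_0$ if $i$ is unmarked. If $i$ is marked, draw it from $q_1$ under $g$, and from $q_1''$ under $g''$.

Given the marks, the Fourier coefficient of $(X_i)$ at a word $t$ is $w(t)g^*(t)$ under $g$, and $w(t)g''^*(t)$ under $g''$. The weight $w(t)$ is the same in both cases. It is the product, over the nonzero letters, of $\kappa_{t_i}/(1-p)$ at unmarked sites and of $(1-\kappa_{t_i})/p$ at marked sites.

Suppose that $w(t)\ne0$. Then the letters at unmarked sites are at most $2K$ in modulus, and the nonzero letters at marked sites exceed $K$ in modulus. If there are $k$ of the latter, (9) gives $d(t)\le2p^{k/\eta}$. For a word of length at most $L$, we therefore have

$$w(t)d(t)\le2^Lp^{-k}d(t)\le2^{L+1}d(t)^{1-\eta}. \tag{13}$$

**Step 3: independent clusters.** Let $U$ be the set of integers within distance $M$ of a marked site. Call its maximal intervals *clusters*; they are almost surely finite. The first $M$ and the last $M$ sites of a cluster $I=[i_1,i_2]$ are unmarked. The innovations $\xi_l$ with $i_1+M\le l\le i_2$ enter only the errors $\varepsilon_i$ with $i\in I$. Put

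$$Y_I=\Big(X_i+\sum_{l=i_1+M}^{i_2}\psi_{l-i}\,\xi_l\Big)_{i\in I}\in\mathbb T^I,$$

where $\psi_k=0$ outside $[0,M]$.

Given the marks, the $Y_I$ are independent. The sample is a function of the $Y_I$ for the clusters meeting $\{1,\dots,n\}$, of the $X_i$ with $i\notin U$, and of the remaining innovations. These last two families are independent of the $Y_I$, and have the same law under $g$ and $g''$. Let $H_I$ be the Hellinger distance between the two conditional laws of $Y_I$. It follows that

$$H^2(P_g^n,P^n_{g''})\le\mathbb E\sum_{I\cap[1,n]\ne\emptyset}H_I^2. \tag{14}$$

**Step 4: one cluster.** Let $|I|=L$. At $t\in\mathbb Z^I$, the Fourier coefficients of the two laws of $Y_I$ differ in modulus by

$$w(t)d(t)\prod_{l=i_1+M}^{i_2}|\varphi((\psi*t)_l)|.$$

This product lacks $2M$ factors of $|\Psi(t)|$. They involve only the first $M$ and the last $M$ letters in $I$, which are bounded by $2K$ when $w(t)\ne0$. Since $\varphi$ is continuous and has no zero, the product is at most $C|\Psi(t)|$. By (12) and (13), the difference is at most

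$$C\,2^L(Lx)^{1-\eta}|\Psi(t)|^\eta.$$

Both laws of $Y_I$ have densities bounded below by $(c_0/2)^L$. Parseval's identity, (8) and the inequality $L^2\le4^L$ now give

$$H_I^2\le C\,\Gamma^Lx^{2-2\eta},\qquad \Gamma=32\,C_{2\eta}/c_0. \tag{15}$$

Here $C$ depends on $p$ and $K$, but **$\Gamma$ does not**.

**Step 5: summing over clusters.** A cluster of length $L$ contains at least $L/(2M+1)$ marked sites. A given site therefore lies in such a cluster with probability at most $L\,2^Lp^{L/(2M+1)}$. Fix $p$ so that $2\Gamma p^{1/(2M+1)}\le1/2$. Then (14) and (15) give

$$H^2(P_g^n,P^n_{g''})\le Cnx^{2-2\eta}\sum_{L\ge1}L2^{-L}.$$

With (11) and the triangle inequality, this proves (4) with $2\eta$ in place of $\eta$. This suffices, since $\eta$ is arbitrary.

### 4.2. Proof of Theorem 3.1: inequality (4) in the other two cases

**Gaussian errors.** By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $\psi$, with $\psi_0\neq0$, such that

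$$(1-\eta)f\le|\psi(e^{i\omega})|^2\le f. \tag{16}$$

Thus $\varepsilon$ has the law of $\varepsilon'+\varepsilon''$, where $\varepsilon'$ is a Gaussian moving average with coefficients $\psi$, and $\varepsilon''$ is independent of $\varepsilon'$. The quantities $\Psi'$ and $\Delta'$ attached to $\varepsilon'$ satisfy

$$\Psi\le\Psi'\le\Psi^{1-\eta},\qquad \Delta'\le2\Delta^{1-\eta}. \tag{17}$$

Adding $\varepsilon''$ does not increase $H$. So (4) follows from Section 4.1 applied to $\varepsilon'$.

**Random walk.** We make the following changes to Section 4.1.

To obtain (10), use the words $(j,-1,\dots,-1)$ with $j$ letters equal to $-1$. They give

$$|g^*(j)g^*(1)^j-g'^*(j)g'^*(1)^j|\le Cx\qquad\text{for }1\le j\le2K.$$

Since $g^*(1),g'^*(1)\ge c_0$, inequality (10) follows, first for $j=1$ and then for all $|j|\le 2K$.

The density of the steps on $\mathbb T$ is continuous and positive. After decreasing $c_0$ and increasing $K$, it is at least $c_0$ and satisfies (9). Split it as in Step 2, using a second independent family of marks. Call $i$ marked if $X_i$ or $\xi_i$ is marked; this has probability at most $2p$. Form the clusters with $M=1$, and for $I=[i_1,i_2]$ put

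$$Y_I=\big(Z_{i_1}-\varepsilon_{i_1-1},\ \dots,\ Z_{i_2}-\varepsilon_{i_1-1},\ \varepsilon_{i_2+1}-\varepsilon_{i_1-1}\big).$$

This vector depends only on $(X_i)_{i\in I}$ and on $\xi_{i_1-1},\dots,\xi_{i_2}$. So the $Y_I$ are independent given the marks. The sample can be rebuilt from the $Y_I$ meeting $[1,n]$, the unused signals and steps, and an independent uniform starting point. Hence (14) holds.

Index the Fourier coefficients of $Y_I$ by the multipliers $(S_{i_1-1},\dots,S_{i_2})\in\mathbb Z^{L+1}$ of the steps. The multiplier of $X_i$ is then $t_i=S_{i-1}-S_i$ for $i\in I$. Put $\Theta=\prod_l|\varphi(S_l)|$. The argument for (13), applied to the steps, bounds their contribution by $2^{L+1}\Theta^{1-\eta}$. The two coefficients therefore differ by at most

$$C\,4^L\big(d(t)\Theta\big)^{1-\eta}.$$

The two extreme steps are unmarked, so both coefficients vanish unless $|S_{i_1-1}|,|S_{i_2}|\le2K$. In that case, extend $S$ on both sides, moving to $0$ by unit steps. This adds at most $4K$ letters $\pm1$ to $t$, and produces a word $t^\circ$ of sum zero. Since $g^*(\pm1)=g''^*(\pm1)\ge c_0$ and $\varphi$ has no zero, (12) gives

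$$d(t)\Theta\le C\,d(t^\circ)|\Psi(t^\circ)|\le CLx.$$

The difference of the coefficients is thus at most $C4^L(Lx)^{1-2\eta}\Theta^\eta$. The densities of $Y_I$ are at least $(c_0/2)^{L+1}$, and

$$\sum_S\Theta^{2\eta}=\Big(\sum_j|\varphi(j)|^{2\eta}\Big)^{L+1}.$$

So (15) holds with exponent $2-4\eta$ and another $\Gamma$, again independent of $p$. Step 5, with $2p$ in place of $p$, completes the proof of (4).

### 4.3. Proof of Theorem 3.1: the confidence set and inequality (5)

**Lemma 4.1.** *Let $\eta,A>0$. For $n$ large enough, $\mathcal C_n$ has $\Delta$-diameter at most $n^{-1/2+\eta}$, and*

$$\mathbb P_g(g\notin\mathcal C_n)\le e^{-c\ln^3n}\qquad\text{whenever }\|g\|^2\le1+A.$$

*Proof of the coverage.* For $j\ne0$ we have $|g^*(j)|=\int\cos(jy-a)g(y)$ for some $a$. The set where this cosine exceeds $\cos u$ has measure $u/\pi$. By the Cauchy–Schwarz inequality, its mass under $g$ is at most $1/2$ for a small $u=u(A)$. So $\sup_{j\ne0}|g^*(j)|$ is bounded away from $1$, and the first constraint in $\mathcal C_n$ holds for large $n$.

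Next, $|T_n|\le n\sum_{t\in\mathbb Z^{L_n}}|\Psi(t)|\le nC^{L_n}$. This follows from (8) in case (a), from (8) and (17) in case (b), and by summing over $(S_l)$ in case (c). By a union bound, it is enough to prove that, for each $t\in T_n$,

$$\mathbb P_g\big(|\hat\Phi(t)-\Phi_g(t)|>e_n\big)\le Ce^{-c\ln^3n}. \tag{18}$$

The rounding is negligible compared with $e_n$. In cases (a) and (c), $\hat\Phi(t)$ averages bounded $O(L_n)$-dependent variables. Hoeffding's (1963) inequality for such averages gives the bound $C\exp(-cne_n^2/L_n)$, which implies (18).

In case (b), the same argument applies to $\mathbb E[\hat\Phi(t)\mid X]$. Given $X$, the unrounded $\hat\Phi(t)$ is a $Cn^{-1/2}$-Lipschitz function of the Gaussian vector $W_l=\sum_kt_k\varepsilon_{l+k}$. Take $\psi$, of degree $M$, as in (16) with $\eta=1/2$. The covariance matrix of $W$ has norm at most

$$\sup|\hat t|^2f\le2(L_n+M)\|\psi*t\|_2^2\le2(L_n+M)\int|\hat t|^2f\le4(L_n+M)\ln n.$$

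Gaussian concentration bounds the probability of a conditional deviation $e_n/4$ by $C\exp(-cne_n^2/(L_n\ln n))$. This proves (18).

*Proof of the diameter bound.* Let $g,g'\in\mathcal C_n$, and now write $d(t)=|g^*(t)-g'^*(t)|$. By stationarity and the definition of $T_n$, every word of length at most $L_n$ satisfies $d(t)|\Psi(t)|\le2e_n$. A word with more than $k_n=(\ln n)^{3/2}$ nonzero letters satisfies $d(t)\le2/n$.

Cut any other word into at most $k_n$ nonzero pieces $t^{(i)}$, as follows. Put $\Psi'=\Psi$ in cases (a) and (c), and take $\Psi'$ from (17) in case (b).

- In cases (a) and (b), cut between successive nonzero letters at distance more than $M$. The pieces have length at most $(M+1)k_n\le L_n$.
- In case (c), we may assume that $\sum t_k=0$, and we cut wherever $S_l=0$. A piece longer than $L_n$ has $|\Psi|\le1/n$, because $\sup_{j\ne0}|\varphi(j)|<1$.

In each case $\Psi'(t)=\prod_i\Psi'(t^{(i)})$ and $d(t)\le\sum_id(t^{(i)})$. Hence, for large $n$,

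$$d(t)|\Psi(t)|\le\sum_id(t^{(i)})|\Psi'(t^{(i)})|\le2k_n(2e_n)^{1-\eta}\le n^{-1/2+\eta}.\qquad\square$$

The lower bound in (5) follows from (4). For the upper bound, suppose that $n$ is large and $\Delta(g,g')>n^{-1/2+\eta}$. Then $\mathcal C_n$ cannot contain both $g$ and $g'$. So the event $\{g\in\mathcal C_n\}$ has probability at least $3/4$ under $g$, and at most $1/4$ under $g'$. Since $\eta$ is arbitrary, (5) follows. $\square$

### 4.4. Proof of Theorems 3.2 and 3.3

For the upper bound in (6), use the centre of the smallest ball of $L^2$ containing $\mathcal C_n\cap\mathcal F$, or $0$ if this set is empty. When $g\in\mathcal C_n$, Lemma 4.1 bounds the error by $r_{\mathcal F}(n^{-1/2+\eta})$. Otherwise the error is bounded by a constant, and this event has probability $o(n^{-2})$.

For the lower bound, let $E\subset\mathcal F$ have $\Delta$-diameter at most $n^{-1/2-\eta}$, and fix $g_0\in E$. By (4), applied with a smaller $\eta$, each $P_g^n$ with $g\in E$ is within total variation distance $Cn^{-\eta/2}$ of $P^n_{g_0}$.

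Projecting an estimator $\hat g$ onto the closed convex hull of $E$ does not increase its loss on $E$, and makes this loss at most $4\operatorname{rad}^2(E)$. For $g\in E$, a change of measure and Jensen's inequality then give

$$\mathbb E_g\|\hat g-g\|^2\ge\|\mathbb E_{g_0}\hat g-g\|^2-Cn^{-\eta/2}\operatorname{rad}^2(E).$$

The supremum over $g\in E$ of the first term is at least $\operatorname{rad}^2(E)$. This proves Theorem 3.2.

For Theorem 3.3, suppose that $g\in\mathcal C_n$ and $|j|\le n$. The convex set that defines $\tilde g^*(j)$ contains $g^*(j)$, and lies within distance $\omega_j(g,n^{-1/2+\eta})$ of it. Since $\tilde g^*(j)$ is the projection of $0$ onto this set, we also have $|\tilde g^*(j)-g^*(j)|\le|g^*(j)|$. When $g\notin\mathcal C_n$, the loss is $O(n)$. Lemma 4.1 now gives (7). $\square$

### 4.5. Proof of Corollary 3.1

**The upper bound scheme.** Suppose that for each $j\ge1$ we have two words $t^j$ and $\bar t^j$ with the same nonzero letters, except that one letter $j$ of $t^j$ becomes $j-1$ in $\bar t^j$. Under A3(c) we need them only for $j\ge2$, and $\bar t^j$ has an extra letter $1$. Let $v_j$ be the least value of $|\Phi_g|$ over the words $t^k,\bar t^k$ with $k\le j$. Under A3(c), include the word $(1,-1)$ in this minimum.

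**Lemma 4.2.** *For $g\in\mathcal G$ and $j\ge1$,*

$$\min\{|g^*(j)|,\omega_j(g,x)\}\le|g^*(j)|\min\{1,\ 12jx/v_j\}.$$

*Proof.* We may assume that $12jx\le v_j$. Let $\Delta(g,g')\le x$. Put $z_k=g'^*(k)/g^*(k)$ and $z(t)=\prod_kz_{t_k}$. Each of the words above satisfies $|z(t)-1|\le x/v_j$.

In cases (a) and (b), $z_j=\prod_{k\le j}z(t^k)/z(\bar t^k)$. In case (c),

$$z_j=z_1^j\prod_{k=2}^jz(t^k)/z(\bar t^k),\qquad z_1=z(1,-1)^{1/2}.$$

So $z_j$ is a product of at most $3j$ factors, each having a logarithm of modulus at most $2x/v_j$. Hence $|z_j-1|\le12jx/v_j$. $\square$

Let $\rho=0$, and let the integer $D\to\infty$ be bounded by a power of $\ln n$. Consider the following condition.

**(U)** For some $\eta_1>0$, we have $v_D\ge n^{-1/2+\eta_1}$ uniformly on $\mathcal G$.

Under (U), apply (7) with $\eta=\eta_1/2$. By Lemma 4.2, the frequencies $|j|\le D$ contribute $O(n^{-c})$. By the two constraints in (3), the others contribute at most

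$$D^{-2\alpha}\Big(A-b^2\sum_{0<|j|\le D}|j|^{-2s}\Big).$$

Thus (U) implies $\tilde R_n\le(A'+o(1))D^{-2\alpha}$.

Given a finitely supported real sequence $\beta$ with $\beta_0=1$, the *words generated by $\beta$* are defined as follows. We obtain $t^j$ by rounding each entry of $j\beta$ to a nearest integer, and $\bar t^j$ by lowering $t_0^j$ by one.

**The lower bound scheme.** Define $g_+$ and $g_-$ by $g_\pm^*(0)=1$, by $g_\pm^*(j)=b_j$ for $|j|\ne0,D$, and by

$$g_\pm^*(D)=g_\pm^*(-D)=\pm a.$$

Take $a=(A'/2)^{1/2}D^{-\alpha}$ if $\rho=0$, and $a=b_D$ if $\rho>0$. For large $D$, these functions belong to $\mathcal G$ and are at least $1/4$. They are continuous and converge uniformly as $D\to\infty$, so together they form a regular family.

The pair $\{g_+,g_-\}$ has squared radius $2a^2$. The moments $\Phi_{g_+}(t)$ and $\Phi_{g_-}(t)$ have the same modulus, and they are equal unless $t$ contains a letter $\pm D$. By Theorem 3.2, the following condition therefore implies $R_n(\mathcal G)\ge(1-o(1))\,2a^2$.

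**(L)** For some $\eta_1>0$, every word with $|t_0|=D$ satisfies $|\Phi_{g_+}(t)|\le n^{-1/2-\eta_1}$.

For part 1, it remains to check (U) for $D=\lfloor(1-\eta)D_n\rfloor$ and (L) for $D=\lceil(1+\eta)D_n\rceil$.

**Case 1(i).** If $u=\psi*\beta$, then $\beta_0=\sum_l\chi_{-l}u_l$, so $|\beta_0|\le\|\chi\|_{\delta'}\|u\|_\delta$. This bound is sharp over finitely supported $\beta$. Indeed, choose a nearly extremal $u$ with finite support, and truncate $\chi*u$, which decays geometrically.

Take the words generated by a nearly extremal $\beta$. They have a bounded number of nonzero letters, so for $j\le D$ they satisfy

$$-\ln|\Phi_g|\le(1+o(1))\,BD^\delta\|\psi*\beta\|_\delta^\delta+O(\ln D).$$

This gives (U). Conversely, if $|t_0|=D$ and $u=\psi*t$, then

$$D\le\sqrt D\,\|\chi\|_1+\|\chi\|_{\delta'}\,\big\|u\mathbf 1_{|u|>\sqrt D}\big\|_\delta.$$

Since $\ell\ge0$, A4 gives $-\ln|\Psi(t)|\ge(1-o(1))B(D/\|\chi\|_{\delta'})^\delta$. This is (L).

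**Case 1(ii) and part 3.** Put $J=\int(f+2\rho)^{-1}$. Kolmogorov's formula states that, over finitely supported real $\beta$,

$$\inf_{\beta_0=1}\int|\hat\beta|^2(f+2\rho)=1/J.$$

Here it follows from the Cauchy–Schwarz inequality and the uniform approximation of $(f+2\rho)^{-1}$ by trigonometric polynomials.

For any $\lambda>0$, the words generated by a nearly extremal $\beta$ give

$$v_j\ge c\,j\exp\big(-(J^{-1}+\lambda)j^2/2\big).$$

Conversely, $|g_+^*(j)|\le e^{-\rho j^2}$ for all $j$, so $|\Phi_{g_+}(t)|\le\exp(-D^2/(2J))$ when $|t_0|=D$. For $\rho=0$, these two bounds give (U) and (L).

For $\rho>0$, put $\tau'=2\rho/(J^{-1}+\lambda)\le1$ and $x=n^{-1/2+\eta}$. Since $\min(1,y)\le y^{\tau'}$, inequality (7) and Lemma 4.2 give

$$\tilde R_n\le Cx^{2\tau'}\sup_{g\in\mathcal G}\sum_{j\ne0}e^{2\rho j^2}|g^*(j)|^2+Cn^{-2}\le Cn^{-(1-2\eta)\tau'}.$$

Condition (L) holds with $D=\lceil((1+\eta)J\ln n)^{1/2}\rceil$, so $R_n(\mathcal G)\ge n^{-2\rho J(1+\eta)-o(1)}$. Letting $\eta,\lambda\to0$ proves part 3, because $\tau=2\rho J$.

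**Case 1(iii).** Use the words

$$t^j=(-k,\ j,\ k-j),\qquad \bar t^j=(1,\ -k,\ j-1,\ k-j),$$

with $k=\lfloor j/2\rfloor$ if $\delta>1$, and $k=0$ otherwise. For $j\le D$, both satisfy

$$-\ln|\Phi_g|\le(1+o(1))\,B\,(2^{-1/\delta'}D)^\delta,$$

which gives (U). Conversely, a word of sum zero with $|t_0|=D$ has $|S_{-1}|+|S_0|\ge D$. Hence $|S_{-1}|^\delta+|S_0|^\delta\ge(2^{-1/\delta'}D)^\delta$, and A4 gives (L).

**Case 1(iv).** Put $h=(\alpha+s)\ln\ln n$ and

$$\gamma=\min_{y>0}\frac{By^\delta+h}{y}=\delta B^{1/\delta}\Big(\frac h{\delta-1}\Big)^{1-1/\delta}.$$

Then $D_n=\ln n/(4\gamma)$ and $\ln D_n\sim\ln\ln n$. Let $y$ be the minimiser rounded up, so that $y\to\infty$.

Take $t_k^j=(j-y|k|)_+$, and obtain $\bar t^j$ by lowering $t^j_0$ by one. For $j\le D$, these words have at most $2D/y+2$ nonzero letters, and at most as many nonzero increments. In $-\ln|\Phi_g|$, each letter contributes at most $(1+o(1))h$, and each increment at most $(1+o(1))By^\delta$. The total is at most $(1+o(1))2\gamma D$, which gives (U).

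Conversely, let $|t_0|=D$. Let $k_1$ be the first index with $|t_k|\ge D$. Let $k_0<k_1$ be the last earlier index with $|t_k|\le D/\ln D$. Each letter strictly between them contributes at least $(1-o(1))h$ to $-\ln|\Phi_{g_+}(t)|$. By A4, and because $h\to\infty$,

$$\ell(u)+h\ge(1-o(1))\gamma|u|\qquad\text{uniformly in }u.$$

The moduli of the increments between $k_0$ and $k_1$ add up to at least $D-D/\ln D$. So this stretch of the word contributes at least $(1-o(1))\gamma D-h$. The same holds for the descent after the last index with $|t_k|\ge D$, which involves different letters and increments. Adding the two contributions gives (L).

**Part 2, upper bound.** Let $\zeta$ be a zero of $\psi$ of multiplicity $m$ on the unit circle, and put $w=z/\zeta$. Consider

$$Q(z)=(1+w+\dots+w^{L-1})^k,$$

with $k=m$ if $\delta\le1$, and $k=m+1$ if $\delta>1$. Its largest coefficient has modulus at least $L^{k-1}/k$. Since $(1-w)^m$ divides $\psi$, the coefficients of $\psi Q$ are bounded uniformly in $L$. The number of nonzero ones is $O(1)$ if $k=m$, and $O(L)$ if $k=m+1$.

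Divide $Q$ by its largest coefficient, shift that coefficient to the origin, and take real parts. We obtain a sequence $\beta$, supported on $O(L)$ sites, with

$$\beta_0=1,\qquad |\beta_l|\le1,\qquad\|\psi*\beta\|_\delta^\delta\le CL^{-\theta}.$$

Since $\ell(u)\le C(1+|u|^\delta)$, the words generated by $\beta$ satisfy

$$-\ln v_D\le C\big(D^\delta L^{-\theta}+L\ln D\big).$$

Take $L=\lfloor c_1\ln n/\ln\ln n\rfloor$ and $D=\lfloor c_2D_n\rfloor$. Choosing first $c_1$ and then $c_2$ small enough makes the right side at most $\frac14\ln n$. So (U) holds.

**Part 2, lower bound.** Let $D=\lceil C_1D_n\rceil$. Suppose that $|t_0|=D$ and $|\Phi_{g_+}(t)|>1/n$. We show that this is impossible when $C_1$ is large.

Call a letter *large* if its modulus exceeds $\sqrt{\ln n}$. For large $n$, each large letter contributes a factor at most $(\ln n)^{-\alpha/4}$ to $|\Phi_{g_+}(t)|$. So there are fewer than $L=\lceil4\ln n/(\alpha\ln\ln n)\rceil$ of them.

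Factor $\psi=P_1P_2$, where the real polynomial $P_1$, of degree $M_1$, carries all the zeros on the unit circle and no others. Put $y=P_1*t$ and $u=\psi*t$. Among the $L$ consecutive blocks of $M_1$ sites to the left of $0$, one contains no large letter. Solve the recursion $P_1*t=y$ forwards from this block. The Taylor coefficients of $1/P_1$ are $O(k^{m-1})$, so

$$D\le CL^{m-1}\Big(\sqrt{\ln n}+\sum_{k=-M_1L}^0|y_k|\Big). \tag{19}$$

Now $y$ is the convolution of $u$ with the summable Laurent coefficients of $1/P_2$. Choose $u_0$ such that $\ell(v)\ge B|v|^\delta/2$ for $|v|>u_0$. Since $\sum_l\ell(u_l)\le\ln n$, we have

$$\|u\mathbf 1_{|u|>u_0}\|_\delta\le C(\ln n)^{1/\delta}.$$

Splitting $u$ at the level $u_0$, and using the inequalities of Hölder and Young, we bound the sum in (19) by

$$CL+CL^{(1-1/\delta)_+}(\ln n)^{1/\delta}.$$

Since $m-1+(1-1/\delta)_+=\theta/\delta$ and $m\le(1+\theta)/\delta$, it follows that

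$$D\le CL^m+CL^{\theta/\delta}(\ln n)^{1/\delta}\le C_2D_n,$$

where $C_2$ does not depend on $C_1$. This is a contradiction when $C_1>C_2$. Hence (L) holds, which completes the proof. $\square$
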